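\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\PP}[1]{\mathbb{P}\!\left\{{#1}\right\}}
\newcommand{\one}{\mathbf{1}}

\title{Private Admission Cutoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stable matching of students to schools can be announced by publishing one cutoff score per school. To make these cutoffs differentially private, one must accept some empty seats. The best known algorithm for arbitrary preferences, due to Kannan, Morgenstern, Roth and Wu, allows about $\sqrt m$ empty seats at each of the $m$ schools. We show that this polynomial cost is unnecessary. With $J$ possible scores, $O(\log(mJ)\log(1/\delta)/\epsilon)$ empty seats per school suffice for $(\epsilon,\delta)$-differential privacy, and for small $\delta$ every private algorithm needs $\Omega(\log(m)/\epsilon)$. As in private conformal prediction, we treat a cutoff as a noisy quantile and shift its level to compensate for the noise. The new difficulty is that the quantiles are coupled, so that one student can move all of them. We show that all $m$ can nevertheless be released for the privacy cost of a single scan. The method extends to pure differential privacy and to market-clearing prices.
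\end{abstract}

\section{Introduction}

Centralized admissions systems collect sensitive information, namely how each applicant scored and where each applicant wishes to go. Their outcome is often made public in the form of cutoff scores. An exact cutoff is the score of one particular student, and its position depends on the choices of many others. We ask how much of the quality of the matching must be given up for the cutoffs to be safe to publish.

Suppose there are $m$ schools, that school $j$ has $c_j$ seats, and that student $i$ has score $s_{ij}\in\{0,\dots,J-1\}$ at school $j$. A vector of cutoffs $\tau$ offers the student the set
\begin{equation}
\label{eq:set}
\C_i(\tau)=\{j: s_{ij}\ge \tau_j\},
\end{equation}
from which she takes her favorite. Write $d_j(\tau)$ for the resulting enrollment at school $j$. We say that $\tau$ \emph{clears the market with slack} $\Delta$ if
\begin{equation}
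\label{eq:clear}
d_j(\tau)\le c_j \ \text{ for all } j,
\qquad\text{and}\qquad
d_j(\tau)\ge c_j-\Delta \ \text{ whenever } \tau_j>0 .
\end{equation}
With $\Delta=0$ this describes the stable matchings \cite{gs,al}. With $\Delta>0$ the matching is exactly stable once each school gives up at most $\Delta$ seats.

For a single school, this is essentially the calibration problem solved by Angelopoulos, Bates, Zrnic and Jordan \cite{abzj} for private prediction sets. Their sets have the form \eqref{eq:set}, up to the sign of the score. They privatize only the cutoff, which is a quantile, and they shift the level of that quantile by the size of the noise. As a result, one side of their guarantee holds at the nominal level and the other is off by logarithmically many ranks.

With many schools, each cutoff is a quantile of a population that is determined by the other cutoffs. The withdrawal of one student can start a chain of vacancies that moves every cutoff. Moreover, in the course of deferred acceptance, one student can hold a seat at every school in turn. Kannan et al.~\cite{kmrw} pay for this by composition over the $m$ schools, and obtain slack $\tilde O(\sqrt m/\epsilon)$. Their guarantee therefore applies only when schools grow polynomially with the size of the market, or when preference lists are short. To our knowledge, it has remained open whether this restriction is necessary.

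\subsection{Our contribution}

We show that it is not. Algorithm~\ref{alg:informal} outlines the procedure.

\begin{algorithm}[H]
\caption{Private admission cutoffs (informal)}
\label{alg:informal}
\textbf{input:} scores, preferences, capacities, privacy parameters\\
Reduce each capacity by a logarithmic margin\\
For each school and each possible cutoff, draw one noisy copy of the reduced capacity\\
Starting from the highest cutoffs, lower any cutoff whose enrollment is below its noisy copy\\
\textbf{output:} the final cutoffs
\end{algorithm}

\begin{theorem}[Informal preview]
For $\epsilon\le1$, Algorithm~\ref{alg:informal} is $(\epsilon,\delta)$-differentially private. For arbitrary preferences, with probability at least $1-\beta$ it clears the market with slack
\[
\Delta=O\!\left(\frac{\log(mJ/\beta)\,\log(1/\delta)}{\epsilon}\right).
\]
When $\delta\le\epsilon/m$, every private matching algorithm needs slack $\Omega(\log(m)/\epsilon)$ on some market.
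\end{theorem}

Thus the dependence on the number of schools is logarithmic, and this is the correct order. The main point of the proof is that the noise is drawn in advance, so the output does not depend on the order in which schools move. To protect a given student we may therefore analyze an order tailored to her, in which the school holding her always moves last. In that order, the first school that is full while holding her ends the whole computation.

We also obtain pure $\epsilon$-differential privacy. Here a $1-\alpha$ fraction of the seats is filled once capacities are $\tilde\Omega(1/(\alpha^2\epsilon))$, again with no polynomial dependence on $m$. Both results hold whenever each participant chooses one option and the options are substitutes. In particular they give private market-clearing prices. There, they reduce the supply required by Hsu et al.~\cite{hhrrw} from $\tilde O(1/(\alpha^3\epsilon))$ to $\tilde O(1/(\alpha^2\epsilon))$ under the same pure privacy, and to $\tilde O(1/(\alpha\epsilon))$ under approximate privacy.

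\subsection{Related work}

Differential privacy \cite{dmns} was adapted to allocation problems by Kearns et al.~\cite{kpru}, under the name of joint differential privacy. Hsu et al.~\cite{hhrrw} achieved it by publishing a private signal from which each participant computes her own allocation. The closest work to ours is that of Kannan et al.~\cite{kmrw}, who used admission cutoffs as this signal. We keep their descending process, their reserve of seats, and their notion of school dominance. They track each enrollment with a private counter, whereas we never privatize the intermediate states. For general packing problems with $m$ resources, a supply of order $\sqrt m$ is necessary \cite{hz}, so some structure in the demands is needed for a result like ours.

On the privacy side, the scan made by one school is a form of the sparse vector technique \cite{dnrrv}. Bounding the privacy loss by the total hazard accumulated before a first success is an idea of Gupta et al.~\cite{glmrt}. Kaplan et al.~\cite{kms} and Cohen and Lyu \cite{cl} developed related ways of charging only for positive answers. These do not apply directly to deferred acceptance, where a student's school may be found full many times. The slicing method of Cohen et al.~\cite{clnss} avoids composition over slices of a dataset that are each taken once, while our schools repeatedly take students from one another.

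Three further ingredients are borrowed. The order independence of deferred acceptance is classical \cite{mw}, and fixing the randomness in advance in order to preserve such a property is familiar from probability \cite{df,wilson}. The passage from a one-sided privacy bound to pure privacy by subsampling is due to Ghazi et al.~\cite{gkkms}. We control the resulting sampling error by the argument that privacy implies generalization \cite{dfhprr,bnsssu}. What we add is the use of order independence to choose a different execution for each participant, and the observation that in this execution every test involving her uses fresh noise.

\section{Preliminaries}

A market has $n$ participants and $m$ options with public integer capacities $c_1,\dots,c_m$. Cutoffs lie in $\{0,\dots,J\}^m$, which we order coordinatewise. Logarithms are natural. The private data of a participant is her choice rule.

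\begin{definition}[Choice rule]
A \emph{choice rule} is a map $\chi:\{0,\dots,J\}^m\to\{1,\dots,m\}\cup\{\emptyset\}$ such that, for every option $j$,
\begin{equation}
\label{eq:subs}
\chi(\tau)=j,\quad \tau'\ge\tau,\quad \tau'_j=\tau_j
\qquad\Longrightarrow\qquad \chi(\tau')=j .
\end{equation}
The \emph{null rule} always chooses $\emptyset$.
\end{definition}

This is the substitutes condition \cite{kc}: a participant keeps her choice when the other options become harder to obtain. A dataset is a list $\D=(\chi_1,\dots,\chi_n)$ of choice rules, and its demand is $d_j(\tau)=\#\{i:\chi_i(\tau)=j\}$. We call $\D$ \emph{regular} if nobody chooses $j$ when $\tau_j=J$, and if lowering $\tau_j$ by one never causes more than one participant to switch to $j$. Regularity amounts to the absence of ties. We use it for accuracy and never for privacy.

Our main example is \emph{school choice}. Each student strictly ranks the schools she finds acceptable, and $\chi_i(\tau)$ is the best acceptable school in $\C_i(\tau)$, or $\emptyset$ if there is none. Condition~\eqref{eq:subs} is immediate. We assume that capacities are positive and that the scores at each school are distinct, which makes the dataset regular. Raw scores $r_{ij}\in\{0,\dots,R-1\}$ can be made distinct by taking $s_{ij}=nr_{ij}+i-1$ and $J=nR$.

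A matching of students to acceptable schools is \emph{stable with slack $\Delta$} if it respects the capacities and has the following property: whenever student $i$ prefers school $j$ to her assignment, $j$ has at least $c_j-\Delta$ students, all of whom outscore $i$. Ordinary stability is the case $\Delta=0$. Cutoffs satisfying \eqref{eq:clear} induce such a matching, since a student who prefers $j$ must have $s_{ij}<\tau_j$. Conversely, each stable matching is induced by cutoffs that clear the market with slack zero. One takes the lowest admitted score at each full school, and zero elsewhere.

Two datasets are \emph{neighbors} if one arises from the other by replacing one rule with the null rule. An arbitrary change of one rule takes two such steps.

\begin{definition}[Differential privacy \cite{dmns}]
An algorithm $\A$ is \emph{$(\epsilon,\delta)$-differentially private} if
\[
\PP{\A(\D)\in\O}\le e^{\epsilon}\,\PP{\A(\D')\in\O}+\delta
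\]
for every ordered pair of neighbors $\D,\D'$ and every set $\O$ of outputs. When $\delta=0$ we call it $\epsilon$-differentially private.
\end{definition}

A matching algorithm is \emph{jointly} private \cite{kpru} if this inequality holds for the assignments of all participants other than the one whose rule was replaced. If the cutoffs are private, then the matching they induce is jointly private, since each assignment is a function of the cutoffs and of that participant's own rule \cite{hhrrw}.

\section{Main algorithm and guarantees}

Fix $\epsilon>0$, $\delta\in(0,1/e]$ and $\beta\in(0,1)$. We use the noise rate $\gamma$ and the reduced capacities $\tilde c_j$ given by
\begin{equation}
\label{eq:params}
\gamma=\log\Big(1+\frac{\epsilon}{\log(1/\delta)}\Big),
\qquad
\tilde c_j=c_j-\frac1\gamma\log\frac{2mJ}{\beta}.
\end{equation}
The reduction of the capacities plays the role of the adjusted quantile level in \cite{abzj}.

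\begin{algorithm}[H]
\caption{Differentially private cutoffs}
\label{alg:main}
\textbf{input:} dataset $\D$, capacities $c_1,\dots,c_m$, parameters $\epsilon,\delta,\beta$\\
For all $1\le j\le m$ and $1\le t\le J$, draw independent standard exponential variables $Z_{j,t}$\\
Set the targets $\xi_{j,t}=\tilde c_j+\gamma^{-1}\log Z_{j,t}$ and $\xi_{j,0}=-\infty$\\
Start at $\tau=(J,\dots,J)$\\
While some $j$ has $d_j(\tau)<\xi_{j,\tau_j}$, pick any such $j$ and lower $\tau_j$ by one\\
\textbf{output:} the final vector, denoted $\hat\tau$
\end{algorithm}

The algorithm stops after at most $mJ$ decrements. An option may be compared with the same target many times, and the target is not redrawn. Neither the targets nor the intermediate cutoffs are released.

\begin{proposition}[Privacy guarantee]
\label{prop:privacy}
Algorithm~\ref{alg:main} is $(\epsilon,\delta)$-differentially private.
\end{proposition}

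Note that $\gamma$ does not depend on $m$, $n$ or $J$. We give the idea here. Complete proofs of all statements are in the Appendix.

\begin{proof}[Proof sketch]
Fix a participant. Run the algorithm so that the option she currently chooses is tested only when all the others have met their targets, and call such a test \emph{critical}. Her presence affects no other test. By \eqref{eq:subs}, she has chosen this option ever since its cutoff reached its current value, so the target in a critical test has never been examined before. If the test succeeds, the algorithm stops.

The critical tests therefore form one sequence of fresh trials, ending at the first success, however many options she visits. Her presence multiplies the hazard of each trial by $e^\gamma$. The total hazard of the failed trials exceeds $\log(1/\delta)$ with probability at most $\delta$. Outside this event the privacy loss is at most $(e^\gamma-1)\log(1/\delta)=\epsilon$.
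\end{proof}

The margin in \eqref{eq:params} keeps every option within its true capacity, at a small cost on the other side.

\begin{theorem}[Clearing guarantee]
\label{thm:clear}
On every regular dataset, with probability at least $1-\beta$, the output of Algorithm~\ref{alg:main} satisfies \eqref{eq:clear} with
\begin{equation}
\label{eq:slack}
\Delta=\frac2\gamma\log\frac{2mJ}{\beta}
\le 2\Big(1+\frac{\log(1/\delta)}{\epsilon}\Big)\log\frac{2mJ}{\beta}.
\end{equation}
On the same event, $\hat\tau\ge\tau^*$ for every $\tau^*$ that clears the market with slack zero.
\end{theorem}

\begin{remark}
If the targets with $t\ge1$ are clipped to $[c_j-\Delta,c_j]$, the conclusions of Theorem~\ref{thm:clear} hold with probability one. Clipping changes the output with probability at most $\beta$, so the clipped algorithm is $(\epsilon,\delta+(1+e^\epsilon)\beta)$-differentially private.
\end{remark}

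We next show that the slack cannot be much smaller, even for algorithms that do not publish cutoffs.

\begin{theorem}[Lower bound]
\label{thm:lower}
Consider school choice with all capacities equal to $c$ and with $J\ge n\ge mc+1$. Let $0\le\Delta\le c-2$ be an integer. Suppose that an $(\epsilon,\delta)$-jointly private algorithm returns, on every input, a matching that is stable with slack $\Delta$ with probability at least $1/2$. Then
\[
\Delta\ge\frac1\epsilon\log\Big(\frac{1}{2/m+2\delta/\epsilon}\Big)-2 .
\]
\end{theorem}

For $\delta\le\epsilon/m$ this gives $\Delta\ge\epsilon^{-1}\log(m/4)-2$. If in addition $\epsilon\le1$ and $J/\beta$ is polynomial in $m$, the upper and lower bounds differ by a factor of $O(\log(1/\delta))$.

Finally, $\delta$ is needed in only one of the two directions of Proposition~\ref{prop:privacy}. This allows us to remove it by running the algorithm on a random sample of the participants. The resulting cutoffs are then applied to everyone.

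\begin{theorem}[Pure privacy]
\label{thm:pure}
There is an absolute constant $C$ with the following property. For all $\alpha,\beta\in(0,1)$ and $\epsilon\in(0,1]$, there is an $\epsilon$-differentially private algorithm such that, if the dataset is regular and
\begin{equation}
\label{eq:purecap}
\min_j c_j\ge\frac{C}{\alpha^2\epsilon}\log^2\Big(\frac{2nmJ}{\alpha\beta\epsilon}\Big),
\end{equation}
then with probability at least $1-\beta$ its output satisfies
\begin{equation}
\label{eq:relative}
d_j(\hat\tau)\le c_j \ \text{ for all } j,
\qquad\text{and}\qquad
d_j(\hat\tau)\ge(1-\alpha)c_j \ \text{ whenever } \hat\tau_j>0 .
\end{equation}
\end{theorem}

\section{Applications}

\subsection{Stable matching}

A market may have many stable matchings, so it matters which side the private outcome favors. Following \cite{kmrw}, call a matching $\mu$ \emph{school-dominant} if the following holds for every stable matching $\mu^*$ and every school $j$. Each student whom $j$ receives under $\mu$ but not under $\mu^*$ outscores each student whom it receives under $\mu^*$ but not under $\mu$.

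\begin{corollary}[Private stable matching]
\label{cor:match}
Let $\Delta$ be as in \eqref{eq:slack}. In every school choice market, each of the following holds with probability at least $1-\beta$.
\begin{enumerate}
\item[(a)] The matching induced by Algorithm~\ref{alg:main} is stable with slack $\Delta$ and is school-dominant.
\item[(b)] If Algorithm~\ref{alg:main} is run with capacities $c_j+\lceil\Delta\rceil+1$, then these capacities are respected, and every student does at least as well as in every stable matching for the capacities $c_j$.
\end{enumerate}
In both cases the matching is $(\epsilon,\delta)$-jointly private.
\end{corollary}

In part (a), every school that turns a student away fills a $1-\alpha$ fraction of its seats as soon as $c_j\ge\Delta/\alpha$. This replaces the requirement $c_j=\tilde\Omega(\sqrt m/(\alpha\epsilon))$ of \cite{kmrw}. Part (b) shows that logarithmically many extra seats suffice to match the student-optimal outcome instead.

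\subsection{Market-clearing prices}

Now let option $j$ be a good with $c_j$ copies. Buyer $i$ wants at most one good and has private values $v_{ij}\in[0,1]$. Fix an integer $K\ge1$, put $J=nK$, and define
\[
p_j=\frac1K\Big\lfloor\frac{\tau_j}{n}\Big\rfloor,
\qquad
p_{ij}=\frac1K\Big\lfloor\frac{\tau_j+i-1}{n}\Big\rfloor\in\Big\{p_j,\;p_j+\frac1K\Big\}.
\]
Here $p_j$ is the posted price, and $p_{ij}$ breaks ties by passing each price reduction to one buyer at a time. Buyer $i$ chooses the lowest-numbered good that maximizes $v_{ij}-p_{ij}$ if this maximum is positive, and nothing otherwise. Let $\mathrm{OPT}$ be the largest total value of a feasible assignment.

\begin{corollary}[Private prices]
\label{cor:prices}
Use Algorithm~\ref{alg:main} with $\min_jc_j\ge\Delta/\alpha$, or the algorithm of Theorem~\ref{thm:pure} under \eqref{eq:purecap}. With probability at least $1-\beta$, no good is oversold, every good with a positive price sells at least a $1-\alpha$ fraction of its copies, and every buyer's choice is within $1/K$ of optimal at the posted prices. Moreover, the total value is at least $(1-\alpha)\mathrm{OPT}-n/K$.
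\end{corollary}

Taking $K=\lceil1/\alpha\rceil$ gives total value at least $\mathrm{OPT}-2\alpha n$, which is the form of the guarantee in \cite{hhrrw}. The required supply depends on $K$ only logarithmically, so much finer prices are also affordable.

\section{Discussion}

We have shown that the cost of privacy in stable matching is logarithmic in the number of schools, with no assumption on preferences. The recipe of private conformal calibration, a noisy quantile at a shifted level, carries over to many coupled quantiles without any composition. The reason is that a participant's influence on intermediate states can be arranged away when the output does not depend on the order of the computation.

Some quantitative questions remain. We do not know whether the factor $\log(1/\delta)$ in \eqref{eq:slack} is necessary, and we have not tried to optimize the dependence on $J$. We also do not know whether pure privacy requires the factor $\alpha^{-2}$ in \eqref{eq:purecap}. Lastly, our proof uses the fact that a participant holds one option at a time. If she holds a bundle, a successful critical test no longer ends the computation, and a further argument would be needed.

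\appendix

\section{Auxiliary results}

Say that option $j$ is \emph{satisfied} at $\tau$ if $d_j(\tau)\ge\xi_{j,\tau_j}$. We first record that the order of the updates is irrelevant.

\begin{lemma}
\label{lem:order}
Fix the dataset and the targets. Whichever unsatisfied option is picked at each step, Algorithm~\ref{alg:main} returns the coordinatewise greatest vector at which all options are satisfied.
\end{lemma}

\begin{proof}
Let all options be satisfied at $\sigma$. Initially $\tau\ge\sigma$. If $\tau\ge\sigma$ and $\tau_j=\sigma_j$, then \eqref{eq:subs} gives $d_j(\tau)\ge d_j(\sigma)\ge\xi_{j,\tau_j}$, so $\tau_j$ is not lowered. Hence $\tau\ge\sigma$ throughout. The algorithm terminates, since an option with cutoff zero is always satisfied. Its output satisfies all options and dominates every such $\sigma$.
\end{proof}

The next lemma is the core of the paper.

\begin{lemma}
\label{lem:ratio}
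Let $\D'$ arise from $\D$ by replacing a rule $\chi$ with the null rule. Let $P$ and $Q$ be the laws of the output of Algorithm~\ref{alg:main} on $\D$ and $\D'$ respectively, and put $\rho=e^\gamma$. For every set $\O$ and every $x\ge0$,
\[
P(\O)\le\rho\,Q(\O)
\qquad\text{and}\qquad
Q(\O)\le e^{(\rho-1)x}P(\O)+e^{-x}.
\]
\end{lemma}

\begin{proof}
In this proof $d_j$ denotes the demand of $\D'$, so that the demand of $\D$ is $d_j(\tau)+\one\{\chi(\tau)=j\}$.

\emph{The order of updates.} On both datasets we use the following procedure. At the current vector $\tau$, let $h=\chi(\tau)$.
\begin{enumerate}
\item Test the options $j\ne h$ in increasing order. At the first one that is not satisfied, lower its cutoff and begin again from the new vector. Call these tests \emph{ordinary}.
\item Suppose that all $j\ne h$ are satisfied. If $h=\emptyset$ or $\tau_h=0$, stop. Otherwise test $h$, and call this test \emph{critical}. If $h$ is satisfied, stop. If not, lower $\tau_h$ and begin again.
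\end{enumerate}
This procedure lowers only unsatisfied options, and stops only when all are satisfied. By Lemma~\ref{lem:order}, it returns $\hat\tau$ on either dataset.

A \emph{transcript} $w$ is the sequence of test results of a complete run. Given $\chi$, the transcript determines the vectors visited, the tests made, and the output, in the same way for both datasets. There are finitely many transcripts. We write $P(w)$ and $Q(w)$ for their probabilities.

\emph{A target used in a critical test is used in no other test.} Consider a critical test of $h$ at $\tau$. Afterwards the run either stops or lowers $\tau_h$, so no later test uses $\xi_{h,\tau_h}$. Suppose that an earlier test used it, at a vector $\tau'$. Then $\tau'\ge\tau$ and $\tau'_h=\tau_h$, so $\chi(\tau')=h$ by \eqref{eq:subs}. The earlier test was therefore critical too. But then it was the last to use this target, a contradiction.

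\emph{The likelihood ratio.} A transcript occurs exactly when the targets obey the inequalities recorded by its tests. An ordinary test concerns an option $j\ne\chi(\tau)$, so it records the same inequality for both datasets. Let $a(w)$ be the probability that all the ordinary inequalities of $w$ hold.

For $t\ge1$ we have $\PP{\xi_{j,t}>y}=\exp(-e^{\gamma(y-\tilde c_j)})$. Assign to a critical test of $h$ at $\tau$ the hazard $H=e^{\gamma(d_h(\tau)-\tilde c_h)}$. The test fails with probability $e^{-H}$ under $\D'$, and with probability $e^{-\rho H}$ under $\D$.

Let $\Lambda(w)$ be the sum of the hazards of the failed critical tests in $w$. At most one critical test succeeds, and we let $H_*$ denote its hazard. By the previous step and the independence of the targets,
\[
Q(w)=a(w)\,e^{-\Lambda(w)}\,(1-e^{-H_*}),
\qquad
P(w)=a(w)\,e^{-\rho\Lambda(w)}\,(1-e^{-\rho H_*}),
\]
where the last factors are omitted if no critical test succeeds. The function $y\mapsto1-e^{-y}$ is increasing and concave, and vanishes at zero. Hence $1-e^{-H_*}\le1-e^{-\rho H_*}\le\rho(1-e^{-H_*})$, and so
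\begin{equation}
\label{eq:ratio}
e^{-(\rho-1)\Lambda(w)}\,Q(w)\le P(w)\le\rho\,Q(w).
\end{equation}
Summing the upper bound over the transcripts with output in $\O$ proves the first claim.

\emph{The total hazard.} Run the procedure on $\D'$. Start with $M=1$, and leave $M$ unchanged at ordinary tests. At a critical test with hazard $H$, multiply $M$ by $e^H$ if the test fails and by zero if it succeeds. The earlier results determine which test comes next, and they do not involve the target of a critical test. Given these results, a critical test therefore fails with probability $e^{-H}$. Thus $M$ is a nonnegative martingale with mean one.

After the last failed critical test, or at the start if there is none, $M=e^{\Lambda}$. Doob's maximal inequality gives $Q\{\Lambda>x\}\le e^{-x}$. On the remaining transcripts, \eqref{eq:ratio} gives $Q(w)\le e^{(\rho-1)x}P(w)$. Summing proves the second claim.
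\end{proof}

Finally, we need a standard comparison of cutoffs.

\begin{lemma}
\label{lem:compare}
In school choice, if $d_j(\sigma)<d_j(\tau)$ for every $j$ with $\tau_j>0$, then $\sigma\ge\tau$.
\end{lemma}

\begin{proof}
Let $S=\{j:\sigma_j<\tau_j\}$, and consider a student who chooses a school in $S$ at $\tau$. That school is still open to her at $\sigma$. Any school outside $S$ that is open to her at $\sigma$ was also open at $\tau$, where she passed it over. She therefore chooses a school in $S$ at $\sigma$. It follows that $\sum_{j\in S}d_j(\sigma)\ge\sum_{j\in S}d_j(\tau)$. Since $\tau_j>0$ on $S$, this contradicts the hypothesis unless $S$ is empty.
\end{proof}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:privacy}}

Apply Lemma~\ref{lem:ratio} with $x=\log(1/\delta)\ge1$. By \eqref{eq:params}, we have $(\rho-1)x=\epsilon$ and $\rho\le1+\epsilon\le e^\epsilon$. The two claims of the lemma are then the two directions of the privacy inequality.

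\subsection{Proof of Theorem~\ref{thm:clear}}

Put $L=\log(2mJ/\beta)$, so that $\Delta=2L/\gamma$. A standard exponential variable $Z$ satisfies $\PP{Z<e^{-L}}\le e^{-L}$ and $\PP{Z>e^L}\le e^{-L}$. By a union bound, with probability at least $1-2mJe^{-L}=1-\beta$,
\begin{equation}
\label{eq:good}
c_j-\Delta\le\xi_{j,t}\le c_j\qquad\text{for all $j$ and all $t\ge1$}.
\end{equation}
Assume that \eqref{eq:good} holds. By regularity, all demands are initially zero. By \eqref{eq:subs}, lowering another option's cutoff cannot increase $d_j$. The cutoff $\tau_j$ itself is lowered only when $d_j<\xi_{j,\tau_j}\le c_j$, and hence $d_j\le c_j-1$. By regularity, this step increases $d_j$ by at most one. Thus $d_j\le c_j$ throughout.

At the end all options are satisfied, so $d_j(\hat\tau)\ge c_j-\Delta$ whenever $\hat\tau_j>0$. This proves \eqref{eq:clear}. The inequality in \eqref{eq:slack} follows from $\log(1+y)\ge y/(1+y)$.

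If $\tau^*$ clears the market with slack zero, then each option has $\tau_j^*=0$ or $d_j(\tau^*)=c_j$. By \eqref{eq:good}, all options are satisfied at $\tau^*$. Lemma~\ref{lem:order} gives $\hat\tau\ge\tau^*$.

\subsection{Proof of Theorem~\ref{thm:lower}}

In the dataset $\D_0$, each school $j$ has $c-\Delta-1\ge1$ applicants who find only that school acceptable. One of them, its \emph{witness}, has the lowest score of all students at $j$. The remaining students have empty lists, and there are at least $k=\Delta+2$ of them. Form $\D_j$ by letting $k$ of these students apply to school $j$ alone.

Consider a matching for $\D_j$ that is stable with slack $\Delta$. School $j$ has $c+1$ applicants, so it rejects someone, and all its students outscore that applicant. Its witness is therefore unmatched. Every other school has fewer than $c-\Delta$ applicants and must admit them all. Let $\O_j$ be the event that the witness of $j$ is the only unmatched witness. We have shown that $\O_j$ has probability at least $1/2$ under $\D_j$.

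The events $\O_j$ are disjoint, so one of them has probability at most $1/m$ under $\D_0$. It depends only on the assignments of the witnesses, whose data never change. Applying joint privacy $k$ times gives
\[
\frac12\le\frac{e^{k\epsilon}}{m}+\delta\,\frac{e^{k\epsilon}-1}{e^\epsilon-1}
\le e^{k\epsilon}\Big(\frac1m+\frac\delta\epsilon\Big).
\]
Solving for $k$ completes the proof.

\subsection{Proof of Theorem~\ref{thm:pure}}

Let $q=1-e^{-\epsilon}\in[\epsilon/2,\epsilon]$. Keep each participant independently with probability $q$, and replace the others by null rules. Let $X_i$ indicate that $i$ is kept. Run Algorithm~\ref{alg:main} on the sample, with capacities and parameters
\[
c'_j=\lfloor(1-\alpha/4)\,qc_j\rfloor,
\qquad
\epsilon_0=\frac\alpha8,
\qquad
\delta_0=\beta_0=\frac{\alpha\beta q}{24n}.
\]

\emph{Privacy.} Fix a participant and condition on the indicators of all the others. If her rule is null, the output has some law $Q$. Otherwise it has law $(1-q)Q+qP$, where $0\le P\le\rho Q$ by Lemma~\ref{lem:ratio} and $\rho\le1+\epsilon_0\le2$. This mixture lies between $(1-q)Q=e^{-\epsilon}Q$ and $(1+q)Q\le e^\epsilon Q$. Averaging over the other indicators proves $\epsilon$-differential privacy.

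\emph{Accuracy on the sample.} Write $d_j$ for the demand of the full dataset and $d'_j$ for that of the sample, which is also regular. By \eqref{eq:slack}, the slack of the inner run is $\Delta_0=O(\alpha^{-1}\log^2(2nmJ/(\alpha\beta\epsilon)))$. For $C$ large enough, \eqref{eq:purecap} therefore gives $\Delta_0+1\le\alpha qc_j/4$ for all $j$. By Theorem~\ref{thm:clear}, outside an event of probability at most $\beta_0$,
\begin{equation}
\label{eq:sample}
d'_j(\hat\tau)\le(1-\alpha/4)\,qc_j\ \text{ for all } j,
\qquad
d'_j(\hat\tau)\ge(1-\alpha/2)\,qc_j\ \text{ whenever }\hat\tau_j>0 .
\end{equation}

\emph{From the sample to the dataset.} Let $\phi_1,\dots,\phi_n$ be functions of the cutoffs with values in $[0,1]$. They may depend on the full dataset, but not on the sample. We evaluate them at $\hat\tau$. By Proposition~\ref{prop:privacy}, each of $\E[\phi_i\mid X_i=0]$ and $\E[\phi_i\mid X_i=1]$ is at most $e^{\epsilon_0}$ times the other, plus $\delta_0$. Now $\E[\phi_i]$ is a convex combination of the two, and $\E[X_i\phi_i]=q\,\E[\phi_i\mid X_i=1]$. Summing over $i$ gives
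\begin{equation}
\label{eq:transfer}
e^{-\epsilon_0}\,\E\Big[\sum_i\phi_i\Big]-n\delta_0
\le\frac1q\,\E\Big[\sum_iX_i\phi_i\Big]
\le e^{\epsilon_0}\,\E\Big[\sum_i\phi_i\Big]+n\delta_0 .
\end{equation}

Let $B$ be the event that $d_j(\hat\tau)>c_j$ for some $j$. On $B$, let $j$ be the first such option and put $\phi_i=\one\{\chi_i(\hat\tau)=j\}/d_j(\hat\tau)$. Off $B$, put $\phi_i=0$. Then $\sum_i\phi_i=\one_B$. The sum $\sum_iX_i\phi_i$ is always at most one, and under \eqref{eq:sample} it is at most $(1-\alpha/4)q\one_B$. The lower bound in \eqref{eq:transfer} gives
\[
(1-\alpha/8)\,\PP{B}-n\delta_0\le(1-\alpha/4)\,\PP{B}+\beta_0/q .
\]
Hence $\PP{B}\le8(n\delta_0+\beta_0/q)/\alpha\le2\beta/3$.

Let $B'$ be the event that some $j$ has $\hat\tau_j>0$ and $d_j(\hat\tau)<(1-\alpha)c_j$. On $B'$, let $j$ be the first such option and put $\phi_i=\one\{\chi_i(\hat\tau)=j\}/c_j$. Off $B'$, put $\phi_i=0$. Then $\sum_i\phi_i\le(1-\alpha)\one_{B'}$, while under \eqref{eq:sample} we have $\sum_iX_i\phi_i\ge(1-\alpha/2)q\one_{B'}$. Since $e^{\alpha/8}(1-\alpha)\le1-3\alpha/4$, the upper bound in \eqref{eq:transfer} gives
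\[
(1-\alpha/2)\,\PP{B'}-\beta_0\le(1-3\alpha/4)\,\PP{B'}+n\delta_0 .
\]
Hence $\PP{B'}\le4(n\delta_0+\beta_0)/\alpha\le\beta/3$. Property \eqref{eq:relative} holds outside $B\cup B'$, which completes the proof.

\subsection{Proof of Corollary~\ref{cor:match}}

Joint privacy follows from Proposition~\ref{prop:privacy}. We work on the event of Theorem~\ref{thm:clear}. Let $\mu^*$ be any stable matching for the capacities $c_j$, and let $\tau^*$ be cutoffs with slack zero that induce it.

For (a), stability with slack $\Delta$ follows from \eqref{eq:clear}. We also have $\hat\tau\ge\tau^*$, so $\C_i(\hat\tau)\subseteq\C_i(\tau^*)$ for every $i$. A student who chooses $j$ at $\tau^*$ but not at $\hat\tau$ must therefore have a score below $\hat\tau_j$. Every student who chooses $j$ at $\hat\tau$ has a score of at least $\hat\tau_j$. This is school dominance.

For (b), the enlarged capacities are respected, and $d_j(\hat\tau)\ge c_j+1>d_j(\tau^*)$ whenever $\hat\tau_j>0$. Lemma~\ref{lem:compare} gives $\tau^*\ge\hat\tau$. Each student thus chooses from a superset of $\C_i(\tau^*)$.

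\subsection{Proof of Corollary~\ref{cor:prices}}

Raising the prices of other goods does not dislodge a buyer's choice, so \eqref{eq:subs} holds. At $\tau_j=J$ we have $p_{ij}=1$ for all $i$, and nobody chooses $j$. Lowering $\tau_j$ by one changes $p_{ij}$ only for the unique $i$ such that $n$ divides $\tau_j+i-1$. The dataset is therefore regular. Under either hypothesis, \eqref{eq:relative} holds with probability at least $1-\beta$. This gives the claims about sales, since $p_j>0$ implies $\hat\tau_j>0$.

Let $u_i=\max\{0,\max_j(v_{ij}-p_j)\}$. Since $p_j\le p_{ij}\le p_j+1/K$, the choice of buyer $i$ has surplus at least $u_i-1/K$ at the posted prices. Since $v_{ij}\le u_i+p_j$ for all $i$ and $j$, we have $\mathrm{OPT}\le\sum_iu_i+\sum_jc_jp_j$. The total value of our assignment is therefore at least
\[
\sum_iu_i-\frac nK+\sum_jd_j(\hat\tau)\,p_j
\ge\sum_iu_i+(1-\alpha)\sum_jc_jp_j-\frac nK
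\ge(1-\alpha)\,\mathrm{OPT}-\frac nK .
\]

\end{document}
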